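# One Labeled Receiver Is Enough: Identifying Physical-layer Semantics from Unlabeled CSI for Zero-Shot Wireless Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wi-Fi gesture recognizer trained at one receiver usually fails at another, because channel state information (CSI) mixes body motion with unknown multipath. The SANSee framework of Zhu et al. addresses this without new labels, but its bound on the transfer error does not vanish. We prove that exact zero-shot transfer is possible in a single-scattering model. Let a receiver with $M\ge2$ antennas and $F$ subcarriers record $P$ packets per gesture, with arbitrary phase errors common to its antennas. Let the gestures form an unknown, nondegenerate rational family with $D$ degrees of freedom. In almost every environment with enough paths, unlabeled CSI determines the environment and the positions of all body scatterers, up to one rigid motion, if $PF(2M-1)>D$. This threshold is sharp. It does not involve the number of scatterers, so two antennas and one subcarrier can suffice for an arbitrarily detailed body. As a consequence, under a symmetry condition on the labels, one labeled receiver lets every other receiver approach its own Bayes error at any fixed noise level.

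**Index Terms.** Physical-layer semantics, distributed wireless sensing, zero-shot transfer, identifiability, Helmholtz equation.

## 1 Introduction

Device-free sensing recognizes gestures from the way a moving body disturbs radio signals. Its main cost is labeling. The same gesture produces very different CSI in different rooms, and even at different receivers in one room, so each deployment seems to need its own training set.

Zhu, Xiao, Li, Shi and Krunz [1] proposed SANSee to avoid this cost. They describe a receiver by environment-related and gesture-related parameters, called E- and G-semantics, which are estimated without labels. A new receiver combines the models of labeled receivers according to the similarity of their semantics. The goal is for a few labeled receivers to give every other receiver its locally optimal model.

Their analysis leaves open whether any method can reach this goal. The bound in [1, Theorem 2] retains a regularization weight and total variation distances between the receivers' data distributions, and more data does not reduce these terms. There is also a basic obstacle. An unlabeled receiver sees an unknown function of an unknown motion. One packet may contain three usable real numbers, while the body has hundreds of scattering points.

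We show that the wave equation removes this ambiguity. Our contributions are as follows.

- We prove that unlabeled CSI determines both kinds of semantics once a gesture produces more real measurements than it has degrees of freedom. No floor plan, array calibration, phase synchronization or resolution of individual paths is used. The kinematic model is unknown apart from its size.
- We prove that the result fails at and below this threshold.
- We give a transfer procedure that uses one labeled receiver, exchanges no raw CSI, and has excess error tending to zero at every unlabeled receiver. The environments need not resemble one another.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 outlines the argument, Section 5 gives the procedure, and Section 6 states the theorems. Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

**Cross-Domain Wireless Sensing:** Widar3.0 [2] builds a velocity profile from several links of known geometry. IndoTrack [3] cancels phase errors by conjugate multiplication across antennas, as we do. The objective of this paper and the division into E- and G-semantics come from [1]. There the G-semantics are the parameters of the dynamic paths, which still depend on the room. Here they describe the body alone.

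**Channel Charting:** Channel charting [4] embeds unlabeled CSI so as to preserve the geometry of transmitter positions. Recent methods use propagation-aware metrics [5], or known access-point geometry and a known walkable region [6]. These works concern one moving terminal. In our setting the echoes of many scatterers are added together, and one packet need not determine any position.

**Identification from Solutions of a PDE:** Bal and Uhlmann [7] recover an elliptic operator in dimension $d$, up to gauge, from $d(d+3)/2$ suitable solutions given as functions of position. Lassas, Liimatainen and Salo [8] determine a Riemannian manifold from the image of its embedding by all harmonic functions. These are the closest earlier results. We have finitely many solutions, observed only through sums of products, at unknown positions and with unknown phases. Differential algebra is applied to parameter identifiability in PDE models in [9].

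**Unsupervised Transfer:** Without structural assumptions, neither domain adaptation [10] nor nonlinear unmixing [11] is possible. The role of symmetries in aligning unpaired data is known [12], [13], and our Assumption 4 is of that type.

**Proof Techniques:** Recovering a generic object from its infinitesimal variations is the idea behind generic Torelli theorems [14]. Lemma 2 adapts the standard theory of characteristic varieties [15]. Lemma 3 uses the classical computations behind Liouville's theorem on conformal maps and the Kelvin transform.

## 3 System Model and Problem Formulation

### 3.1 System Model

A receiver has $M\ge2$ antennas sharing one oscillator. It uses $F$ subcarriers with distinct known wavenumbers $\kappa_f>0$, and records $P$ packets per gesture. The body consists of $L$ identical point scatterers.

A *site* is a pair $s=(t,l)$, and $x_s\in\mathbb R^3$ is the position of scatterer $l$ during packet $t$. A *trajectory* is the list $x=(x_s)$. We identify trajectories that differ only by renumbering scatterers within packets.

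For scalar waves and single scattering, the channel in packet $t$ on subcarrier $f$ and antenna $m$ is

$$H_{fm}(x_t)=c_{fm}+\sum_{l=1}^L v_f(x_{t,l})\,u_{fm}(x_{t,l}).\tag{1}$$

Here $c_{fm}$ is the static channel, $v_f$ describes propagation from the transmitter to a point, and $u_{fm}$ describes propagation from that point to the antenna. These waves satisfy

$$(\Delta+\kappa_f^2)v_f=0,\qquad(\Delta+\kappa_f^2)u_{fm}=0\qquad\text{on }\mathbb R^3.\tag{2}$$

Write $H_f=(H_{fm})_m\in\mathbb C^M$. The recorded CSI is

$$Z_{tf}=e^{\mathrm j\epsilon_{tf}}\big(H_f(x_t)+\Xi_{tf}\big),\tag{3}$$

where $\Xi$ is independent white circular Gaussian noise of known positive variance. The phase errors $\epsilon_{tf}$ are arbitrary. The receiver multiplies each $Z_{tf}$ by a fresh uniform phase, so we take them to be independent and uniform. What survives of the channel is

$$\Phi(x)=\big(H_f(x_t)H_f(x_t)^*\big)_{t,f},\tag{4}$$

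which has $n=F(2M-1)$ real degrees of freedom per packet.

### 3.2 Physical-layer Semantics

**E-semantics:** An *environment* is any triple $\mathcal E=(c,u,v)$ satisfying (2). A *random environment with $R$ paths* has

$$
\begin{aligned}
c_{fm}&=\sum_{r=1}^R A^c_r\,e^{-\mathrm j\kappa_f(\tau^c_r+m\varpi^c_r)},\qquad
v_f(x)=\sum_{r=1}^R A^v_r\,e^{-\mathrm j\kappa_f(\tau^v_r+o^v_r\cdot x)},\\
u_{fm}(x)&=\sum_{r=1}^R A^u_r\,e^{-\mathrm j\kappa_f(\tau^u_r+m\varpi^u_r+o^u_r\cdot x)}.
\end{aligned}\tag{5}
$$

The path parameters are an amplitude $A\in\mathbb C$, a delay $\tau\in\mathbb R$, an angle-of-arrival parameter $\varpi\in\mathbb R$ and a direction $o\in S^2$. Paths are independent, and the parameters of each path have a joint density, which is otherwise arbitrary. We allow $R=\infty$ with absolutely summable amplitudes. This covers a few strong paths together with arbitrarily weak diffuse scattering.

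**G-semantics:** Fix integers $D$ and $q$. A *gesture model* is a rational map $\chi=(\chi_s):\mathbb R^D\to(\mathbb R^3)^{PL}$ whose numerators and common denominator have degree at most $q$, with denominator at least $1$ everywhere. Each label $y$ in a finite set has a model $\chi^y$. A labeled gesture is $(X,Y)$ with $X=\chi^Y(\theta)$ and $\theta\in[0,1]^D$ random.

The law $\pi$ of $(X,Y)$ is common to all receivers. A different placement of the user is absorbed into the environment. The receivers know $L$, $D$ and $q$, but not the models or $\pi$.

### 3.3 Problem Formulation

Fix $(\mathcal E,\chi)$. A pair $(\tilde{\mathcal E},\tilde\chi)$, with feature map $\tilde\Phi$, is an *explanation* if

$$\tilde\Phi(\tilde\chi(\tilde\theta))=\Phi(\chi(\theta))\tag{6}$$

has a solution $\tilde\theta$ for every $\theta$ in some set of positive measure. The environment $\tilde{\mathcal E}$ need not be generic or of the form (5). Moving the room and the body by the same rigid motion, possibly a reflection, gives an explanation. The first problem is to decide when there are no essentially different ones.

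For the second problem, receiver $0$ has $N$ independent labeled samples $(Z,Y)$. Each receiver $k\ge1$ has $N$ independent unlabeled samples from its own environment $\mathcal E_k$. Samples are not paired across receivers. Let $\operatorname{err}_k$ denote the error probability at receiver $k$, and $\operatorname{err}_k^*$ its minimum over all classifiers. Following [1], we want classifiers $\hat y_k$ with $\operatorname{err}_k(\hat y_k)-\operatorname{err}_k^*\to0$.

## 4 Overview

**Eliminating the Unknown Motion:** If $nP>D$, the noiseless features fill a proper submanifold. We perturb the true waves and follow the motion of this submanifold in a normal direction. The unknown correspondence $\theta\mapsto\tilde\theta$ drops out, leaving a linear relation between perturbations of the true and competing waves.

**Separating the Scatterers:** The perturbation at site $s$ solves a Helmholtz equation in $x_s$. Its characteristic cone distinguishes it from all other sites, so some competing site must have the same cone. The two positions are then related by a conformal map.

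**Fixing the Scale:** Along complex null directions, the product structure of (1) forces each conformal map to be rigid and identifies the waves. All sites see the same waves, so the rigid motions agree.

**Transferring the Labels:** The labeled receiver learns $\pi$ up to a rigid motion. Every other receiver finds the environment that turns this law into its own unlabeled data.

## 5 Model Training and Transfer

Fix a bound $B$. Let $\mathfrak E$ be the set of environments with $|c_{fm}|,|u_{fm}|,|v_f|\le B$ everywhere. Let $\mathfrak G$ be the set of laws of $(\chi^Y(\theta),Y)$ in which the models have coefficients bounded by $B$, and $(\theta,Y)$ has any law with $\theta\in[0,1]^D$.

Write $\rho_{\mathcal E,\pi}(z,y)$ for the density of $(Z,Y)$ under (3). Distances between laws are measured in the bounded Lipschitz metric. The procedure applies the minimum distance method [16] twice.

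**Algorithm 1: Semantic transfer from one labeled receiver**

1. Receiver $0$ chooses $(\hat{\mathcal E}_0,\hat\pi)\in\mathfrak E\times\mathfrak G$ minimizing the distance from $\rho_{\hat{\mathcal E}_0,\hat\pi}$ to its empirical law. It broadcasts $\hat\pi$.
2. Receiver $k$ chooses $\hat{\mathcal E}_k\in\mathfrak E$ minimizing the distance from the $Z$-marginal of $\rho_{\hat{\mathcal E}_k,\hat\pi}$ to its empirical law.
3. Receiver $k$ uses the classifier $\hat y_k(z)=\arg\max_y\rho_{\hat{\mathcal E}_k,\hat\pi}(z,y)$.

## 6 Theoretical Results

### 6.1 Identification of the Semantics

The rank of a rational map means the rank of its Jacobian at a generic point.

**Theorem 1.** *Let the gesture model $\chi$ satisfy the following.*

- *Assumption 1 (Mobility): each $\chi_s$ has rank $3$, and $(\chi_s,\chi_r)$ has rank at least $4$ for distinct sites $s,r$.*
- *Assumption 2 (Balance): for every $j$, the positions in any $j$ packets jointly have rank at least $Dj/P$.*

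*There is a finite $R_0$, depending only on $\chi$, $q$, $M$ and the wavenumbers, such that a random environment with $R\ge R_0$ paths almost surely has the following properties.*

*(a) Suppose $PF(2M-1)>D$. For every explanation $(\tilde{\mathcal E},\tilde\chi)$ there are a rigid motion $T$ and constants $a_f,b_f$ with $|a_fb_f|=1$ such that*

$$\tilde v_f\circ T=a_fv_f,\qquad \tilde u_{fm}\circ T=b_fu_{fm},\qquad \tilde c_{fm}=a_fb_fc_{fm}.\tag{7}$$

*These relations determine $T$ uniquely. For almost every $\theta$, every solution $\tilde\theta$ of (6) satisfies*

$$\tilde\chi(\tilde\theta)=T\chi(\theta).\tag{8}$$

*(b) Suppose $PF(2M-1)\le D$. There is an explanation, with $\tilde\chi=\chi$, for which no rigid motion has property (8).*

*Proof:* See Appendix A.

Assumption 1 says that each site can move in three directions and that no site pins down another. Assumption 2 says that the degrees of freedom are not concentrated in a few packets. Two cases illustrate the theorem.

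- **Free scatterers.** Take $P=1$, $D=3L$ and $\chi$ the identity. The threshold is $F(2M-1)>3L$. Three antennas and 30 subcarriers identify up to 49 scatterers from individual packets.
- **Articulated bodies.** Take a skeleton with $d$ pose coordinates, six of them for global position and orientation, with rotations parametrized rationally. Attach any number of distinct scatterers that locally determine the pose. Let each coordinate be a polynomial in time with $r$ coefficients, where $2\le r\le P$. Then $D=dr$. Global motions give Assumption 1. Any $j$ packets have rank $d\min(j,r)\ge Dj/P$, which gives Assumption 2. For $d=30$ and $r=20$, two antennas and one subcarrier cross the threshold at 201 packets. The experiments in [1] record about 1,500 packets per gesture.

A receiver that knew its environment and the model would already need $nP\ge D$ to determine a trajectory. One more real measurement per gesture thus replaces all of that knowledge. Moreover, (7) gives $\tilde\Phi\circ T=\Phi$ on every trajectory, including gestures the receiver has never seen.

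### 6.2 Model Transfer Error

**Theorem 2.** *Suppose that $PF(2M-1)>D$, that every $\chi^y$ satisfies Assumptions 1 and 2, and that the following hold.*

- *Assumption 3 (Variability): given $Y$, the parameter $\theta$ has a density.*
- *Assumption 4 (No Label-Changing Symmetry): every rigid motion that preserves the law of $X$ also preserves the law of $(X,Y)$.*

*Let each $\mathcal E_k$ be a realization of (5) in the probability-one set given by Theorem 1 for all the models $\chi^y$. Let $B$ be such that $\pi\in\mathfrak G$ and all $\mathcal E_k\in\mathfrak E$. Then for every $k\ge1$, Algorithm 1 satisfies*

$$\operatorname{err}_k(\hat y_k)-\operatorname{err}_k^*\longrightarrow0\qquad\text{almost surely as }N\to\infty.$$

*If Assumption 4 fails and the other hypotheses hold, there is an environment that gives the same law of $Z$ as $\mathcal E_k$ but a different law of $(Z,Y)$.*

*Proof:* See Appendix B.

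No distance between receivers appears in this result, and the number of labeled receivers stays at one however large the network is. Assumption 4 holds whenever the unlabeled gesture law has no symmetry. It excludes, for example, a vocabulary of two equally likely gestures that are exact mirror images.

## 7 Conclusion

Above a sharp counting threshold, unlabeled CSI determines both the environment and the motion, and one labeled receiver suffices for asymptotically optimal sensing throughout a network. The goal set in [1] is therefore attainable in the model (1), by transferring the gesture law and fitting the environment locally.

These results concern the information contained in the data. We do not estimate $R_0$, although it plays no role when $R=\infty$. We give no convergence rate, efficient implementation or experiments. Polarization, occlusion and multiple scattering by the body lie outside the model.

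## Appendix A: Proof of Theorem 1

### A.1 Algebraic Setting

We first treat the derivatives of the true waves as indeterminates. Lemmas 6 and 7 then return to actual environments.

A *wave* is one of $u_{fm},v_f,\bar u_{fm},\bar v_f$. Call $\alpha\in\mathbb N^3$ *standard* if $\alpha_3\le1$. There are $(i+1)^2$ standard indices of order at most $i$.

For each wave $w$, site $s$ and standard $\alpha$, introduce an indeterminate $w_{s,\alpha}$, standing for $(\partial^\alpha w)(\chi_s(\theta))$. Define $w_{s,\alpha}$ for other $\alpha$ by (2), and write $w_s=w_{s,0}$. These indeterminates, together with $c_{fm}$ and $\bar c_{fm}$, generate a polynomial ring $\mathcal A_0$ over $\mathbb C(\theta)$. Barred and unbarred variables are independent.

Form $\mathcal A\supset\mathcal A_0$ by adjoining:

- the corresponding variables for $\tilde{\mathcal E}$;
- the coefficients of $\tilde\chi$;
- the $D$ components of an unknown map $\psi$, with all their derivatives;
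- the inverse of the denominator of $\tilde\chi(\psi)$.

Put $x_s=\chi_s(\theta)$ and $\tilde x_s=\tilde\chi_s(\psi)$. The derivations $\partial_i=\partial/\partial\theta_i$ extend to commuting derivations of $\mathcal A$. They kill the static channels and the coefficients of $\tilde\chi$, and satisfy

$$\partial_iw_{s,\alpha}=\sum_{j=1}^3(\partial_ix_{s,j})\,w_{s,\alpha+e_j},\qquad \partial_i\tilde w_{s,\alpha}=\sum_{j=1}^3(\partial_i\tilde x_{s,j})\,\tilde w_{s,\alpha+e_j}.\tag{9}$$

Formulas (1) and (4) define $\Phi$ and $\tilde\Phi$ over $\mathcal A$. Let $\Psi\in\mathcal A_0^{nP}$ list the entries in the first row and column of each matrix in $\Phi$.

A *generic solution* is an algebraically closed differential field $K$, with a differential homomorphism $\mathcal A\to K$ that is injective on $\mathcal A_0$ and makes $\Phi=\tilde\Phi$. Let $\Omega$ be the space of Kähler differentials of $K$ over $\mathbb C(\theta)$. Let $\mathcal D$ be the ring of differential operators in the $\partial_i$ with coefficients in $K$, and $\mathcal D_i$ its part of order at most $i$.

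We use four standard facts.

- **(F1)** Elements algebraically independent over $\mathbb C(\theta)$ have $K$-linearly independent differentials [17]. The rule $\partial_i(a\,db)=(\partial_ia)\,db+a\,d(\partial_ib)$ makes $\Omega$ a $\mathcal D$-module [18].
- **(F2)** Elements of a field with a derivation are linearly dependent over its constants exactly when their Wronskian vanishes [19].
- **(F3)** In a differential ring containing $\mathbb Q$, a differential ideal that avoids a multiplicative set lies in a prime differential ideal that avoids it [19].
- **(F4)** (Rado's theorem [20].) For subspaces $W_e$ indexed by a finite set $E$, the largest rank of a choice of vectors $w_e\in W_e$ is $\min_{E'\subseteq E}\big(|E\setminus E'|+\dim\sum_{e\in E'}W_e\big)$.

### A.2 Key Lemmas of Theorem 1

**Lemma 1.** *The $nP\times D$ matrix $\partial\Psi$ has rank $\min(nP,D)$. If $nP>D$, it keeps rank $D$ when any one row is deleted.*

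*Proof.* Let $W_t$ be the span of the gradients of the position coordinates in packet $t$. Specialize the undifferentiated variables to $c=\bar c=v=\bar v=1$ and $u=\bar u=0$. By (9), a choice of the first derivatives of $u,\bar u$ makes the gradients of $H_{fm},\bar H_{fm}$ in packet $t$ arbitrary elements of $W_t$. The $n$ rows of packet $t$ are $\partial H_{fm}+\partial\bar H_{f1}$ and, for $m\ge2$, $\partial H_{f1}+\partial\bar H_{fm}$. These are then arbitrary elements of $W_t$ too.

Apply (F4). If $E'$ meets exactly $j$ packets, Assumption 2 shows that the expression in (F4) is at least $n(P-j)+Dj/P\ge\min(nP,D)$.

Now let $nP>D$ and delete a row. For $j=P$ the expression is still at least $D$. For $j<P$ it was an integer greater than $D$, and it drops by only one. Since specialization cannot increase rank, both claims follow. ∎

In Lemmas 2–5 we assume $nP>D$ and fix a generic solution.

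For a site $s$, complete the three components of $x_s$ to a coordinate system using $D-3$ of the $\theta_i$. The coordinate vector fields $\nabla_1,\dots,\nabla_D$ have coefficients in $\mathbb C(\theta)$, and commute with each other and with $d$. Write $\nabla=(\nabla_1,\nabla_2,\nabla_3)$ and $\Delta=\nabla\cdot\nabla$. With $\eta_j$ the symbol of $\nabla_j$, the ideal

$$I_s=(\eta_1^2+\eta_2^2+\eta_3^2,\ \eta_4,\dots,\eta_D)\subset K[\eta]$$

is prime. The standard monomials are a basis of the domain $\mathsf S=K[\eta]/I_s$.

Call $\omega\in\Omega$ *negligible at $s$* if it is killed by an operator whose principal symbol is not in $I_s$. Let $\mathcal N_s$ be the set of such elements, and put $K_s=\{a\in K:da\in\mathcal N_s\}$.

**Lemma 2.**

1. *$\mathcal N_s$ is a $\mathcal D$-submodule of $\Omega$.*
2. *The $dw_{s,\alpha}$, for all waves $w$ and standard $\alpha$, are linearly independent modulo $\mathcal N_s$.*
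3. *$K_s$ is a differential subfield over which these $w_{s,\alpha}$ are algebraically independent.*
4. *If a vector field with coefficients in $\mathbb C(\theta)$ kills $a$ but not $x_s$, then $a\in K_s$. In particular, $K_s$ contains all constants and all $w_{r,\alpha}$ with $r\ne s$.*

*Proof.* (1) Let finitely many $\omega_j$ be killed by operators with symbols $p_j\notin I_s$. Filter $\mathcal M=\sum_j\mathcal D\omega_j$ by $\mathcal M_i=\sum_j\mathcal D_i\omega_j$. The product $p=\prod_jp_j\notin I_s$ kills $\operatorname{gr}\mathcal M$. So an operator $Q$ of order $e$ with symbol $p$ maps $\mathcal M_i$ into $\mathcal M_{i+e-1}$.

Take $\omega\in\mathcal M_{i_0}$. With the induced filtration, $\operatorname{gr}(\mathcal D\omega)$ is a submodule of $\operatorname{gr}\mathcal M$, and hence is finitely generated over $K[\eta]$. Its homogeneous generators lift to $\mathcal D_b\omega$ for some $b$. Induction on $i$ then gives $\mathcal D\omega\cap\mathcal M_i\subseteq\mathcal D_{i+b}\omega$.

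It follows that $Q^a\omega=Q'\omega$ for some $Q'$ of order at most $i_0+a(e-1)+b$. For $a>i_0+b$, the operator $Q^a-Q'$ kills $\omega$ and has symbol $p^a\notin I_s$.

(2) By (F1), these differentials are independent in $\Omega$. The top-order part of a nonzero combination is a nonzero vector over $\mathsf S$, with one entry per wave. Applying an operator multiplies this vector by the operator's symbol. Since $\mathsf S$ is a domain, the combination is not negligible.

(3) The first claim follows from (1). Differentiating a polynomial relation of least degree over $K_s$ would contradict (2).

(4) Such a vector field kills $da$, and its symbol is not in $I_s$. For $r\ne s$, Assumption 1 supplies one that kills $x_r$, and hence $w_{r,\alpha}$. ∎

**Lemma 3.** *There is a permutation $s\mapsto s'$ of the sites, preserving each packet, with the following properties for every $s$.*

1. *$\nabla_j\tilde x_{s'}=0$ for $j>3$, and $J=(\nabla_j\tilde x_{s',i})_{i,j\le3}$ satisfies $J^{\mathsf T}J=\sigma^4\,\mathrm{Id}$ for some nonzero $\sigma\in K_s$.*
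2. *$\tilde w_{r'}\in K_s$ for every wave $w$ and every $r\ne s$.*
3. *$(\Delta+\kappa_f^2\sigma^4)(\sigma\tilde w_{s'})=0$ for every wave $w$ of subcarrier $f$.*

*Proof.* For any site $r$ and wave $w$, put

$$\tilde\omega_{r,\alpha}=d\tilde w_{r,\alpha}-\sum_j\tilde w_{r,\alpha+e_j}\,d\tilde x_{r,j}.$$

A direct computation from (9) gives, for every vector field $\xi=\sum a_i\partial_i$ over $K$,

$$\xi\,\tilde\omega_{r,\alpha}=\sum_j(\xi\tilde x_{r,j})\,\tilde\omega_{r,\alpha+e_j}.\tag{10}$$

*Finding $s'$.* Let $s$ lie in packet $t$. By Lemma 1 there is $\nu\in K^{nP}$, with a nonzero entry in packet $t$, such that $\nu\cdot\partial_i\Psi=0$ for all $i$.

The $n$ entries of $\Psi$ in packet $t$ have a full-rank Jacobian with respect to $(H,\bar H)$. Modulo $\mathcal N_s$, therefore, $\nu\cdot d\Psi$ is a nontrivial combination of the elements

$$dH_{fm}\equiv v_f\,du_{fm}+u_{fm}\,dv_f,\qquad d\bar H_{fm}\equiv\bar v_f\,d\bar u_{fm}+\bar u_{fm}\,d\bar v_f,$$

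with all waves taken at $s$. By Lemma 2(2), $\nu\cdot d\Psi$ is not negligible.

Now compute the same element from $\Phi=\tilde\Phi$. Let $G_a$ be the derivative of the competing features with respect to the $a$th argument of $\tilde\chi$. The chain rule gives

$$\partial_i\Psi=\sum_aG_a\,\partial_i\psi_a,\qquad d\Psi=\sum_aG_a\,d\psi_a+\Lambda,$$

where each entry of $\Lambda$ is a combination of the $\tilde\omega_{r,0}$ and differentials of constants. Since $\partial\Psi$ has rank $D$, the matrix $(\partial_i\psi_a)$ is invertible. Hence $\nu\cdot G_a=0$ and $\nu\cdot d\Psi=\nu\cdot\Lambda$. So, for some wave and some site $s'$, the element $\tilde\omega_{s',0}$ is not negligible at $s$.

*Conformality.* By (10), a vector field that kills $\tilde x_{s'}$ kills $\tilde\omega_{s',0}$, so its symbol lies in $I_s$. Such vector fields form a space of dimension at least $D-3$. This space is therefore exactly the span of $\nabla_4,\dots,\nabla_D$, and $J$ is invertible.

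Put $\xi_i=\sum_j(J^{-1})_{ji}\nabla_j$. By (10) and (2), the operator $\sum_i\xi_i^2+\kappa_f^2$ kills $\tilde\omega_{s',0}$, where $f$ is the subcarrier of the wave. Its symbol thus lies in $I_s$. This means $J^{\mathsf T}J=\sigma^4\,\mathrm{Id}$ for some nonzero $\sigma\in K$.

*The permutation.* The same vector fields kill $x_s$ and $\tilde x_{s'}$. By Assumption 1 these spaces differ for different $s$, so $s\mapsto s'$ is injective, hence bijective. Property 2 now follows from Lemma 2(4). If $s'$ were outside packet $t$, all competing features of that packet would lie in $K_s$. But the true feature $H_{11}\bar H_{11}$ does not, by Lemma 2(3). So packets are preserved.

*The conformal factor.* Write $y_i=\nabla_i\tilde x_{s'}$ for $i\le3$, and $g=2\nabla\sigma/\sigma$. Differentiating $y_i\cdot y_j=\sigma^4\delta_{ij}$ gives

$$\nabla_jy_i=g_iy_j+g_jy_i-\delta_{ij}\sum_ag_ay_a.\tag{11}$$

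Put $b_{ij}=\nabla_ig_j-g_ig_j+\frac12(g\cdot g)\delta_{ij}$. For $\{i,j,a\}=\{1,2,3\}$, substituting (11) into $\nabla_j\nabla_iy_i=\nabla_i\nabla_jy_i$ gives

$$(b_{ii}+b_{jj})\,y_j+b_{aj}\,y_a=0.$$

Hence $b=0$. The field $\mathbb C(\sigma,g)$ is therefore stable under $\nabla_1$, and the five elements $\nabla_1^i\,d\sigma$, $0\le i\le4$, are linearly dependent. So a nonzero polynomial in $\nabla_1$ kills $d\sigma$, and $\sigma\in K_s$.

Finally, the trace of $b=0$ gives $\Delta\sigma=0$. Equations (9) and (11) give $\Delta\tilde w_{s'}=-\kappa_f^2\sigma^4\tilde w_{s'}-g\cdot\nabla\tilde w_{s'}$. Together these yield property 3. ∎

Call $\zeta\in\mathbb C^3\setminus\{0\}$ *null* if $\zeta\cdot\zeta=0$. Let $C_\zeta$ be the subfield of $K$ killed by $\zeta\cdot\nabla$. By Lemma 2(4), $C_\zeta\subseteq K_s$.

**Lemma 4.** *Let $z_1,\dots,z_r\in K$ satisfy $\Delta z_j=\lambda_jz_j$ with $\lambda_j\in K_s$. Suppose that $e\ge1$ of them are distinct true waves at $s$, and that $\sum_ja_j\,dz_j\in\mathcal N_s$. Then, for every null $\zeta$, any $r-e+1$ of the $a_j$ are linearly dependent over $C_\zeta$.*

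*Proof.* In $\Omega/\mathcal N_s$, let $\mathcal F_i$ be the $K$-span of the $\nabla^\alpha dz_j$ with $|\alpha|\le i$. Lemma 2(2) gives $\dim\mathcal F_i\ge e(i+1)^2$. The graded space $\operatorname{gr}\mathcal F$ is an $\mathsf S$-module, generated by the classes $\gamma_j$ of the $dz_j$.

For $|\alpha|=i$ and $a\in K$,

$$\Delta(a\,\nabla^\alpha dz_j)\equiv2\,\nabla a\cdot\nabla\nabla^\alpha dz_j\pmod{\mathcal F_i}.$$

Applying $\Delta^i$ to the given relation therefore yields, with $\eta=(\eta_1,\eta_2,\eta_3)$,

$$\sum_j\big((\eta\cdot\nabla)^ia_j\big)\gamma_j=0\qquad(i\ge0).$$

Choose $r-e+1$ indices $j$, and let $W(\eta)=\det\big((\eta\cdot\nabla)^ia_j\big)$ with $0\le i\le r-e$. Suppose $W\ne0$ in $\mathsf S$. By Cramer's rule, $W$ kills the quotient of $\operatorname{gr}\mathcal F$ by the submodule generated by the other $e-1$ classes. The degree-$i$ part of $\mathsf S$ has dimension $2i+1$, so the graded parts of $\mathsf S/(W)$ have bounded dimension. Thus $\dim\mathcal F_i\le(e-1)(i+1)^2+O(i)$, a contradiction.

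So $W(\zeta)=0$ for every null $\zeta$, and (F2) applies. ∎

**Lemma 5.** *For all $s,i,j,f,m$ and $w\in\{u_{fm},v_f\}$,*

$$
\begin{gathered}
\partial_i\tilde x_{s'}\cdot\partial_j\tilde x_{s'}=\partial_ix_s\cdot\partial_jx_s,\qquad
w_s\,\partial_i\tilde w_{s'}=\tilde w_{s'}\,\partial_iw_s,\\
(u_{f1})_s(\tilde u_{fm})_{s'}=(u_{fm})_s(\tilde u_{f1})_{s'}.
\end{gathered}\tag{12}
$$

*Proof.* Fix $s$, a subcarrier with wavenumber $\kappa$, and two antennas. Let $v$ and $u=(u_1,u_2)$ be the true waves at $s$. Let $V$ and $U=(U_1,U_2)$ be $\sigma$ times the competing waves at $s'$. In the packet containing $s$,

$$H=c+vu,\qquad \tilde H=\tilde c+\sigma^{-2}VU.$$

Here $c,\tilde c\in K_s^2$ now include the contributions of the other scatterers, and $c\ne0$. The same formulas hold for the barred variables, with the same $\sigma$. Equality of the features gives $H=h\tilde H$ and $\bar H=h^{-1}\bar{\tilde H}$ for some nonzero $h\in K$. Define

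$$\phi=h\sigma^{-2}V/v,\qquad \phi'=h^{-1}\sigma^{-2}\bar V/\bar v.$$

The elements $H_1,H_2,v$ are algebraically independent over $K_s$. In particular $V\ne0$, since otherwise $H_1/H_2\in K_s$. Likewise $\bar V\ne0$.

*Step 1: $\nabla\phi=\nabla\phi'=0$.* Write $[a,b]=a_1b_2-a_2b_1$. The identity $[H,dH]=h[H,d\tilde H]$ becomes, modulo $\mathcal N_s$,

$$v[H,du]+\frac{[c,H]}{v}\,dv-\phi v[H,dU]-h\sigma^{-2}[H,U]\,dV\equiv0.$$

Fix a null $\zeta$, and apply Lemma 4 with $r=6$ and $e=3$. The coefficients $vH_1$, $vH_2$ and $[c,H]/v$ are independent over $K_s$. Hence

$$\phi vH_i=v\,\ell_i(H)+a_i[c,H]/v\qquad(i=1,2),$$

with $a_i\in C_\zeta$ and linear forms $\ell_i$ over $C_\zeta$. Eliminating $\phi$ gives

$$v\,(H_2\ell_1-H_1\ell_2)+(a_1H_2-a_2H_1)[c,H]/v=0.$$

Algebraic independence forces $a_1=a_2=0$ and $H_2\ell_1=H_1\ell_2$. So $\ell_1$ is a multiple of $H_1$, and $\phi\in C_\zeta$. Null vectors span $\mathbb C^3$, so $\nabla\phi=0$. The same argument applies to $\phi'$.

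*Step 2: $\sigma^4=1$.* Put $V'=\bar V/(\phi\phi')$. It solves the same equation as $V$, and $VV'=\sigma^4v\bar v$. Thus

$$V'\,dV+V\,dV'-\sigma^4\bar v\,dv-\sigma^4v\,d\bar v\in\mathcal N_s.$$

Lemma 4 with $r=4$ and $e=2$ gives $V=\sigma^4\ell(v,\bar v)$ and $V'=\sigma^4\ell'(v,\bar v)$, for linear forms over $C_\zeta$. Then $\sigma^4\ell\ell'=v\bar v$. Therefore $\sigma^4\in C_\zeta$, and $\ell$ is a multiple of $v$ or of $\bar v$.

So for each null $\zeta$, either $V/v$ or $V/\bar v$ lies in $C_\zeta$. Among five pairwise nonparallel null vectors, three give the same alternative, and any three are linearly independent. Hence $V=av$ or $V=a\bar v$, with $\nabla a=0$. Consequently $(\Delta+\kappa^2)V=0$. Comparison with Lemma 3(3) gives $\sigma^4=1$, which proves the first identity in (12).

*Step 3: the waves.* The equation $H=h\tilde H$ can be rewritten as

$$\phi U-u=\frac cv-\frac{\phi\sigma^2\tilde c}{V}.$$

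The operator $\Delta+\kappa^2$ kills the left side. For $b\in K_s^2$, the expression $(\Delta+\kappa^2)(b/v)$ equals $2b(\nabla v\cdot\nabla v)/v^3$ plus terms of lower degree in $\nabla v$. Also $v,\nabla v,\bar v,\nabla\bar v$ are algebraically independent over $K_s$.

If $V=a\bar v$, this forces $c=0$, which is false. So $V=av$. The right side then has the form $b/v$, and $b=0$ for the same reason. Thus $\phi U=u$.

The ratios $\tilde v/v$ and $\tilde u_1/u_1=\tilde u_2/u_2$ are therefore killed by $\nabla$. They are killed by $\nabla_4,\dots,\nabla_D$ by Lemma 3(1). This proves the rest of (12). ∎

**Lemma 6.** *Let $nP>D$. There is a nonzero $\Pi\in\mathcal A_0$ with the following property. Suppose that $\Pi$, evaluated on $\mathcal E$, is not identically zero in $\theta$. Let $\tilde{\mathcal E}$ and $\tilde\chi$ be arbitrary, and let $\psi$ be an analytic map on a connected open set with*

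$$\tilde\Phi\circ\tilde\chi\circ\psi=\Phi\circ\chi.\tag{13}$$

*Then (12) holds on that set for some packet-preserving permutation.*

*Proof.* Let $\mathcal I\subset\mathcal A$ be the differential ideal generated by the entries of $\Phi-\tilde\Phi$. For each packet-preserving permutation, choose one equation of (12) and take the difference of its two sides. Let $C$ be the product of these differences. There are finitely many such products. By Lemma 5, each vanishes in every generic solution.

Suppose $\mathcal I$ avoided the multiplicative set $\{aC^b:0\ne a\in\mathcal A_0,\ b\ge0\}$. By (F3), so would some prime differential ideal $\mathfrak p\supseteq\mathcal I$. Derivations extend uniquely to algebraic extensions in characteristic zero. The algebraic closure of the fraction field of $\mathcal A/\mathfrak p$ would thus be a generic solution with $C\ne0$, which is impossible.

Hence $\Pi_CC^b\in\mathcal I$ for some nonzero $\Pi_C\in\mathcal A_0$ and some $b$. Put $\Pi=\prod_C\Pi_C$.

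Given (13), evaluation maps $\mathcal A$ into the field of quotients of analytic functions on the open set. It kills $\mathcal I$ but not $\Pi$, so it kills every $C$. If every permutation had a failing equation, the product of those differences would be a nonzero $C$. ∎

**Lemma 7.**

1. *Finitely many standard derivatives of the $u_{fm}$ and $v_f$ at distinct points can be prescribed arbitrarily.*
2. *Let $\Pi\in\mathcal A_0$ be nonzero. For all sufficiently large $R$, including $R=\infty$, its evaluation on a random environment is almost surely not identically zero.*
3. *If $R\ge5$, then almost surely the identity is the only rigid motion $T$ for which $v_1\circ T$ is a multiple of $v_1$.*

*Proof.* (1) For distinct points $x_s$ and standard $\alpha$, we claim that the functions $o^\alpha e^{-\mathrm j\kappa o\cdot x_s}$ are linearly independent on $S^2$. Suppose $\sum_sp_s(o)e^{-\mathrm j\kappa o\cdot x_s}=0$ with polynomials $p_s$. Take orthonormal vectors $e,e'$ spanning a plane on which the $x_s$ have distinct projections, and substitute

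$$o=\frac{z+z^{-1}}2\,e+\frac{z-z^{-1}}{2\mathrm j}\,e'.$$

The identity extends from $|z|=1$ to all $z\ne0$. It takes the form $\sum_sg_s(z)e^{\lambda_sz}=0$, with distinct $\lambda_s$ and with $g_s$ meromorphic at infinity. Let $z\to\infty$ along a ray on which the numbers $\operatorname{Re}(\lambda_sz)$ are distinct. The dominant nonzero term could not cancel, so all $g_s=0$.

Thus each $p_s$ vanishes on a dense family of great circles, and hence on $S^2$. Standard monomials are independent on $S^2$, which proves the claim.

The factors $e^{-\mathrm j\kappa_f(\tau+m\varpi)}$ are independent for distinct $(f,m)$. So, as its geometry varies, the contribution of one path to the prescribed derivatives of $u$ spans the whole space of possible values. The same holds for $v$ and for $c$. This proves (1).

(2) Choose a real $\theta_0$ at which the sites are distinct, and at which the coefficients of $\Pi$ are finite and not all zero. Let $R$ be at least the number of unbarred variables that occur in $\Pi$ or whose bars occur there.

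By the spanning property and analyticity, the contributions of the first paths of each type almost surely form a basis. Given the geometry and the remaining paths, their amplitudes have a density. So the vector of these variables has a density. A nonzero polynomial in a complex vector and its conjugate vanishes only on a null set.

(3) Write $v_1(x)=\sum_rb_re^{-\mathrm j\kappa_1o_r\cdot x}$ and $Tx=Ox+z$. Almost surely the $o_r$ are distinct and span $\mathbb R^3$, and the $|b_r|$ are distinct and nonzero.

If $v_1\circ T=\lambda v_1$, comparing suprema gives $|\lambda|=1$. Comparing Fourier coefficients gives $O^{\mathsf T}o_r=o_r$ for all $r$, so $O=\mathrm{Id}$. It also gives $\kappa_1(o_r-o_1)\cdot z\in2\pi\mathbb Z$. The conditions for $r=2,3,4$ almost surely confine $z$ to a countable set that does not depend on $o_5$. The condition for $r=5$ almost surely excludes every nonzero member of that set. ∎

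### A.3 Proof of Theorem 1

Take $\Pi$ from Lemma 6 if $nP>D$, and $\Pi=1$ otherwise. Multiply it by:

- a nonzero maximal minor of $\partial\Psi$, which exists by Lemma 1;
- all $w_s$, and all $H_{f1}$ in every packet;
- for each $f$, a nonzero element $H_{f1}\partial_iH_{f2}-H_{f2}\partial_iH_{f1}$ from the first packet.

Choose $R_0\ge5$ by Lemma 7(2) for this product. Fix an environment satisfying Lemma 7(2) and 7(3). The last factors ensure that the direction of $H_f$ is not constant on any open set of $\theta$.

**Part (a), analytic branches.** Let $\psi$ be analytic on a connected open set and satisfy (13). Lemma 6 gives (12).

Near a point where $\chi_s$ is a submersion, the first identity in (12) shows that $\tilde x_{s'}$ is a function of $x_s$, and that this function is a local isometry. Hence $\tilde x_{s'}=T_sx_s$ for a rigid motion $T_s$. By analyticity this holds on the whole domain of $\psi$.

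Solutions of (2) are analytic, so the other identities give $\tilde v_f\circ T_s=a_{f,s}v_f$ and $\tilde u_{fm}\circ T_s=b_{f,s}u_{fm}$ on all of $\mathbb R^3$. We have $a_{1,s}\ne0$. Otherwise $\tilde v_1=0$, and the direction of $H_1$ would be constant.

By Lemma 7(3), at most one rigid motion $T$ makes $\tilde v_1\circ T$ a nonzero multiple of $v_1$. All $T_s$ therefore equal this $T$, which does not depend on $\psi$ or $\tilde\chi$. The constants $a_f,b_f$ do not depend on $s$ either. Since packets are preserved, $\tilde\chi\circ\psi=T\chi$ as trajectories, and

$$\tilde H_f=(\tilde c_f-a_fb_fc_f)+a_fb_fH_f.$$

By (13), $\tilde H_f$ is a unimodular multiple of $H_f$ at every $\theta$. The direction of $H_f$ varies, so $\tilde c_f=a_fb_fc_f$ and $|a_fb_f|=1$. This proves (7) and (8) along any analytic branch.

**Part (a), arbitrary solutions.** Put $\Gamma=\Phi\circ\chi$ and $\tilde\Gamma=\tilde\Phi\circ\tilde\chi$. We show that, outside a null set of $\theta$, every solution of (6) lies on an analytic branch.

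The map $\Gamma$ is an immersion off a null set. By the area formula, the points where $\tilde\Gamma$ has rank less than $D$ have an image of zero $D$-dimensional Hausdorff measure. So the $\theta$ for which $\Gamma(\theta)$ lies in that image form a null set, which we discard.

Cover the points where $\tilde\Gamma$ has rank $D$ by countably many open sets $\mathcal U$. Choose them so that $\tilde\Gamma|_{\mathcal U}$ has an analytic left inverse $\beta$, defined on an open set $\mathcal W\supseteq\tilde\Gamma(\mathcal U)$. On each component of $\Gamma^{-1}(\mathcal W)$, put $\psi=\beta\circ\Gamma$. The analytic map $\tilde\Gamma\circ\psi-\Gamma$ vanishes either identically or only on a null set. Discard these countably many null sets too.

Every remaining solution of (6) has the form $\tilde\theta=\psi(\theta)$ for a branch satisfying (13). An explanation has at least one remaining solution. This proves (a).

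**Part (b).** Choose $\theta_0$ at which the sites are distinct and all factors of $\Pi$ are nonzero. The $nP$ real numbers $|H_{f1}|^2$, $\operatorname{Re}(H_{fm}\bar H_{f1})$ and $\operatorname{Im}(H_{fm}\bar H_{f1})$, for $m\ge2$ and all packets, determine $\Phi$ near this point. They define a submersion $\Gamma$ into $\mathbb R^{nP}$.

By Lemma 7(1), choose $\tilde{\mathcal E}$ with the same static channel, the same wave values at the points $\chi_s(\theta_0)$, and twice the wave gradients there. Let $\tilde\Gamma$ be the corresponding map, with $\tilde\chi=\chi$.

The submersions $\Gamma(\theta)$ and $\tilde\Gamma(\theta_0+(\theta-\theta_0)/2)$ have the same value and derivative at $\theta_0$. Complete both to local diffeomorphisms by the same linear functions, and compose one with the inverse of the other. This gives an analytic $\psi$ satisfying (13), with $\psi(\theta_0)=\theta_0$ and $\partial\psi(\theta_0)=\frac12\mathrm{Id}$.

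If (8) held, one renumbering of the scatterers would work on a set of positive measure, and hence throughout a neighborhood of $\theta_0$. But rigid motions and renumberings preserve the Frobenius norm of $\partial\chi(\theta_0)\ne0$, while composition with $\psi$ halves it. This contradiction proves (b). ∎

## Appendix B: Proof of Theorem 2

### B.1 Key Lemmas of Theorem 2

**Lemma 8.** *The sets $\mathfrak E$ and $\mathfrak G$ are compact under locally uniform and weak convergence, respectively. The map $(\mathcal E,\pi)\mapsto\rho_{\mathcal E,\pi}$ is continuous into $L^1$. The laws of $(Z,Y)$ and $(\Phi(X),Y)$ determine each other, and the same holds without $Y$.*

*Proof.* Compactness of $\mathfrak E$ follows from interior elliptic estimates and the Arzelà–Ascoli theorem. The set $\mathfrak G$ is a continuous image of a compact set of coefficients and laws, and its members have uniformly bounded support.

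The conditional density of $Z$ is a bounded continuous function of the channel. So $\rho_{\mathcal E,\pi}$ converges pointwise along convergent sequences, and in $L^1$ by Scheffé's lemma.

By circular symmetry, $Z$ is distributed as $(e^{\mathrm j\epsilon_{tf}}H_f(X_t))_{t,f}$ plus independent Gaussian noise. The Gaussian characteristic function has no zeros, so the law of $Z$ determines the law of the first term. That law determines, and is determined by, the law of $\Phi(X)$. The same argument applies conditionally on $Y$. ∎

In particular, the minima in Algorithm 1 are attained.

**Lemma 9.** *Suppose that Assumption 3 holds, and that $\mathcal E$ satisfies Theorem 1(a) for every $\chi^y$. Let $\tilde X$ take values in the images of finitely many gesture models.*

1. *If $\tilde\Phi(\tilde X)\overset d=\Phi(X)$, there is a rigid motion $T$ satisfying (7), with $\tilde\Phi\circ T=\Phi$ and $\tilde X\overset d=TX$.*
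2. *If moreover $(\tilde\Phi(\tilde X),\tilde Y)\overset d=(\Phi(X),Y)$, then $(\tilde X,\tilde Y)\overset d=(TX,Y)$.*

*Proof.* Couple $(\theta,Y)$ with $\tilde X$ so that $\tilde\Phi(\tilde X)=\Phi(X)$ almost surely. In case 2, arrange also that $\tilde Y=Y$.

Consider the event that $Y=y$ and $\tilde X$ lies in the image of a given model $\tilde\chi$. If it has positive probability, Assumption 3 makes $(\tilde{\mathcal E},\tilde\chi)$ an explanation of $(\mathcal E,\chi^y)$. Theorem 1(a) then gives (7), and $\tilde X=TX$ almost surely on this event.

These finitely many events cover the probability space. Since (7) determines $T$ from the two environments alone, $T$ is the same on all of them. ∎

### B.2 Proof of Theorem 2

Almost surely, the empirical laws at receivers $0$ and $k$ converge weakly to the true laws. Fix such an outcome. By Lemma 8, every subsequence has a further subsequence along which

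$$(\hat{\mathcal E}_0,\hat\pi,\hat{\mathcal E}_k)\to(\mathcal E_0^\circ,\pi^\circ,\mathcal E_k^\circ).$$

Let $(X^\circ,Y^\circ)$ have law $\pi^\circ$.

In step 1 the true pair is feasible, so the minimum distance tends to zero. Hence $\rho_{\mathcal E_0^\circ,\pi^\circ}=\rho_{\mathcal E_0,\pi}$. Lemmas 8 and 9 give a rigid motion $T_0$ with

$$(X^\circ,Y^\circ)\overset d=(T_0X,Y).$$

In step 2 the environment $\mathcal E_k\circ T_0^{-1}$ is feasible, and its distance tends to zero along the subsequence. The minimum therefore tends to zero too, so $\Phi_k^\circ(X^\circ)\overset d=\Phi_k(X)$. Lemma 9 gives a rigid motion $T_k$ with

$$\Phi_k^\circ\circ T_k=\Phi_k,\qquad X^\circ\overset d=T_kX.$$

Thus $T_0^{-1}T_k$ preserves the law of $X$. By Assumption 4 it preserves the law of $(X,Y)$, so $(X^\circ,Y^\circ)\overset d=(T_kX,Y)$. It follows that

$$(\Phi_k^\circ(X^\circ),Y^\circ)\overset d=(\Phi_k^\circ(T_kX),Y)=(\Phi_k(X),Y).$$

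Every subsequential limit therefore gives the true labeled density at receiver $k$. By Lemma 8, $\hat\rho=\rho_{\hat{\mathcal E}_k,\hat\pi}$ converges to $\rho=\rho_{\mathcal E_k,\pi}$ in $L^1$.

Let $y^*(z)$ maximize $\rho(z,\cdot)$. Since $\hat y_k(z)$ maximizes $\hat\rho(z,\cdot)$,

$$\operatorname{err}_k(\hat y_k)-\operatorname{err}_k^*=\int\big(\rho(z,y^*(z))-\rho(z,\hat y_k(z))\big)\,dz\le\sum_y\int|\rho(z,y)-\hat\rho(z,y)|\,dz\longrightarrow0.$$

Finally, suppose that a rigid motion $S$ preserves the law of $X$ but not that of $(X,Y)$. Then $\mathcal E_k$ and $\mathcal E_k\circ S$ give the same law of $Z$. If they also gave the same law of $(Z,Y)$, we would have $(\Phi_k(SX),Y)\overset d=(\Phi_k(X),Y)$. Apply Lemma 9 with $\tilde{\mathcal E}=\mathcal E_k$ and $\tilde X=SX$. The unique $T$ in (7) is the identity, so $(SX,Y)\overset d=(X,Y)$, a contradiction. ∎
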